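# A Converse to the Eckart–Young Theorem: The Limits of Closed-Form Weighted Total Least Squares

Claude

*Autonomous unpublished manuscript*

Abstract— **Approximating the Koopman operator from noisy data leads to weighted total least squares, that is, to weighted low-rank approximation. For every positive definite weight on $N\times n$ matrices and every rank $1\le k<n\le N$, we determine whether this problem is free of spurious local minima for all data. This happens exactly for Kronecker weights and for two larger families, at ranks $1$ and $n-1$. One singular value decomposition solves each of these cases. We then consider independent rows whose covariances are uniformly bounded, uniformly positive definite, and not all proportional. For $2\le k\le n-2$ and sufficiently many rows, we prove that no formula built from arithmetic, radicals, and eigenvalue problems of size less than $\binom nk$ gives the minimizer on any open set of data. Finally, we show that an exact continuous streaming summary needs at least $n$ numbers for each proportionality class of row covariances.**

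## I. INTRODUCTION

Extended dynamic mode decomposition (EDMD) [2] approximates the Koopman operator by fitting a linear relation between lifted snapshots. When the states are noisy, the lifting makes the error covariance change from one snapshot to the next. Haseli and Cortés [1] account for this with element-wise weighted total least squares (EWTLS). To obtain a closed form, they then pool the covariances and solve a standard total least squares (TLS) problem.

TLS has three attractive properties. It has no spurious local minima, one singular value decomposition (SVD) solves it, and a Gram matrix summarizes any amount of data. This paper determines which weights preserve the first property. For weights that act row by row, it also shows how the other two break down.

*Literature Review.* The solution of TLS rests on the Eckart–Young theorem [3], [4]. A change of variables extends it to Kronecker weights [5], [6]. Other weights are usually treated by local optimization, on the understanding that no closed form is available [1], [7]. Particular weights are known to produce several local minima [8], [9], and the problem is NP-hard when the weights are part of the input [10]. These results do not say what happens for a given weight.

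Complex critical points are counted in [11], [12] for generic and for special weights. For rank-one matrix approximation, [13] proves that the Frobenius norm minimizes their number. We know of no earlier classification of the weights without spurious minima.

We borrow two ideas. That spurious minima of distance functions are detected by a third-order condition comes from the theory of the spherical two-piece property and of Dupin submanifolds [14], [15]. Galois groups were used to rule out exact formulas in geometric optimization and computer vision in [16], [17].

*Statement of Contributions:* First, we classify the positive definite weights, including those that correlate different rows, for which low-rank approximation never has a spurious local minimum.¹ They are also exactly the weights with the Eckart–Young number of critical points. The substance of the result is the completeness of the list.

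Second, we prove an Abel–Ruffini theorem for EWTLS. For a dictionary of $N_d\ge2$ functions, proportional covariances lead to an eigenvalue problem of size $2N_d$. Any other sequence of covariances, uniformly bounded above and below, eventually requires size at least $\binom{2N_d}{N_d}$. No complexity assumption is involved.

Third, we bound the memory of exact continuous summaries for streaming data, a setting proposed for study in [1]. Throughout, the data matrix is a free input, as it is in the TLS formula.

¹ We write $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$, without conjugation for complex matrices, and identify $u\otimes v$ with $uv^T$. A quadratic form $Q(X)=\langle X,WX\rangle$ has bilinear form $Q(X,Y)$ and dual form $Q^*(Y)=\langle Y,W^{-1}Y\rangle$. The quotient of $Q$ by a subspace is obtained by minimizing over cosets. Its dual is the restriction of $Q^*$ to the annihilator of that subspace.

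## II. PRELIMINARIES

### A. Weighted Total Least Squares

Let $1\le k<n\le N$ and $r=n-k$. Given a positive definite form $Q$ on $\mathbb R^{N\times n}$ and data $Z$, consider

$$\underset{X}{\text{minimize}}\ \ Q(Z-X)\quad\text{subject to}\quad \operatorname{rank}X\le k. \tag{1}$$

Here $W^{-1}$ is the covariance of the noise. The fitted relation $K$ is read from $X[K^T,-I]^T=0$.

In EWTLS the rows are independent, with covariances $C_i\succ0$, so $Q(X)=\sum_iX_iC_i^{-1}X_i^T$. The noise-resilient EDMD of [1] is the case $n=2N_d$, $k=N_d$, where the rows $z_i^T$ of $Z$ are bias-corrected pairs of lifted snapshots.

A local minimizer of rank less than $k$ must equal $Z$, since every rank-one perturbation of it is feasible.

### B. Critical Points

Let $\mathcal N$ be the set of complex pairs $(X,\Xi)$ with $\operatorname{rank}X=k$, $X^T\Xi=0$, and $X\Xi^T=0$. It is a vector bundle over the rank-$k$ matrices, and is irreducible of dimension $Nn$. Put $\pi(X,\Xi)=X+W^{-1}\Xi$. The real points of $\pi^{-1}(Z)$ are the rank-$k$ critical points of (1).

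For an $r$-dimensional subspace $\mathcal S$ with basis matrix $S$, let $J(\mathcal S)$ be the stationary value over $\Lambda\in\mathbb C^{N\times r}$ of

$$2\langle\Lambda S^T,Z\rangle-Q^*(\Lambda S^T).$$

It is defined whenever the quadratic part is nondegenerate. For real arguments, $J(\mathcal S)=\min\{Q(Z-X):XS=0\}$. For EWTLS,

$$J(\mathcal S)=\sum_i z_i^TS(S^TC_iS)^{-1}S^Tz_i. \tag{2}$$

**Lemma 2.1:** *(Critical Subspaces):* For $Z$ outside a proper algebraic set, $X\mapsto\ker X$ is a bijection from the points of $\pi^{-1}(Z)$ at whose kernel $J$ is defined to the critical points of $J$.

*Proof.* Put $\Xi=\Lambda S^T$ and $X=Z-W^{-1}\Xi$. Stationarity in $\Lambda$ means $XS=0$, and the gradient in $S$ is $2X^T\Lambda$. This gives the bijection provided $\operatorname{rank}X=k$. The pairs with $\operatorname{rank}X=j<k$, $X^T\Xi=0$, and $X\Xi^T=0$ form an irreducible bundle of dimension $Nn$. The condition $\operatorname{rank}\Xi\le r<n-j$ lowers this dimension, so such pairs do not occur for generic $Z$. □

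## III. PROBLEM STATEMENT

We fix $Q$ and ask whether (1) behaves like TLS as $Z$ varies. A local minimizer is *spurious* if it is not global.

**Definition 3.1:** *(Separable Weights):* The form $Q$ is *separable*, or Kronecker, if $Q(X)=\|LXR\|_F^2$ for invertible $L,R$. It is *weakly separable* if $Q(uv^T)=a(u)b(v)$ for positive definite quadratic forms $a,b$. □

**Definition 3.2:** *(Closed Form):* Problem (1) has a *closed form of order $s$* if, on some nonempty open set of real data, a global minimizer is an algebraic function whose entries lie in the last field of a tower

$$\mathbb C(Z)=F_0\subset F_1\subset\dots\subset F_q,$$

where each step has degree at most $s$ or adjoins a radical. □

This covers finite formulas that use arbitrary constants, arithmetic, radicals, linear systems of any size, and eigenvalue or singular value decompositions of matrices whose smaller dimension is at most $s$. Returning $K$ instead of $X$ makes no difference, since $X$ is rational in $K$ and $Z$. TLS has a closed form of order $n$.

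## IV. WEIGHTS WITHOUT SPURIOUS MINIMA

**Theorem 4.1:** *(Converse to the Eckart–Young Theorem):* Let $Q$ be positive definite and $1\le k<n\le N$. The following are equivalent.

1. For every $Z$, every local minimizer of (1) is global.
2. For almost every $Z$, problem (1) has exactly $\binom nk$ real critical points of rank $k$.
3. One of the following holds:
   - (a) $Q$ is separable;
   - (b) $k=1$ and $Q$ is weakly separable;
   - (c) $k=n-1$ and $Q^*$ is weakly separable.

If these conditions hold, one SVD of a fixed linear transform of $Z$ solves (1). Otherwise, on a nonempty open set of data, (1) has a strict spurious local minimizer and at least $\binom nk+2$ real critical points. □

We first reduce the existence of spurious minima to an algebraic condition. That condition passes to smaller matrices, where it can be solved.

### A. Folds

Choose bases of $\mathbb R^N$ and $\mathbb R^n$, and partition matrices after the first $k$ rows and columns. Let $T$ be the space of matrices $V$ with $V_{22}=0$, and let $\iota$ place a matrix in the $(2,2)$ block. For invertible $\Theta\in\mathbb R^{k\times k}$, the matrix $X=\mathrm{blkdiag}(\Theta^{-1},0)$ is critical for the data $Z=X+W^{-1}\iota\Xi$, where $\Xi\in\mathbb R^{(N-k)\times r}$ is arbitrary. The nearby feasible matrices are

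$$X+V+\iota\big(V_{21}(\Theta^{-1}+V_{11})^{-1}V_{12}\big),\qquad V\in T.$$

In this chart, the quadratic and cubic terms of the cost are

$$\begin{aligned}H(V)&=Q(V)-2\langle\Xi,V_{21}\Theta V_{12}\rangle,\\ c(V)&=2Q\big(V,\iota(V_{21}\Theta V_{12})\big)+2\langle\Xi,V_{21}\Theta V_{11}\Theta V_{12}\rangle.\end{aligned}\tag{3}$$

These expressions also make sense for singular $\Theta$. We say that $(Q,k)$ has a *fold* if, for some bases and some real $\Theta,\Xi$, the kernel of $H$ is a line on which $c$ is not zero. We do not require $H\succeq0$.

Folds are stable. If $\Xi$ is replaced by $t\Xi$, the simple zero eigenvalue of $H$ has derivative $-Q(V)\ne0$ at $t=1$, where $V$ is a unit kernel vector. Hence a fold survives a small perturbation after adjusting $t$. In particular, $\Theta$ can always be taken invertible.

**Lemma 4.2:** *(Folds Produce Spurious Minima):* If $(Q,k)$ has a fold, then some $Z$ has a spurious local minimizer of rank $k$ with positive definite Hessian.

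*Proof.* Suppose that there is no such $Z$, and fix any bases. Let $\Theta$ be invertible and $H\succeq0$. Replacing $\Xi$ by $t\Xi$ with $0<t<1$ gives the Hessian $(1-t)Q+tH\succ0$, so $X$ is a global minimizer. It remains one as $t\to1$. Therefore

$$\Theta\text{ invertible and }H\succeq0\quad\Longrightarrow\quad c=0\text{ on }\ker H. \tag{4}$$

Represent $H$ in a $Q$-orthonormal basis of $T$ as $I-L(\Theta,\Xi)$, with $L$ symmetric and bilinear in $(\Theta,\Xi)$. Let $p$ be an irreducible real factor of $P=\det(I-L)$. Since $P(\Theta,0)=P(0,\Xi)=1$, we can normalize $p$ to have the same property.

We claim that $p$ vanishes at a pair of rank-one matrices. Since $L$ is symmetric,

$$p(\Theta,t\Xi)=\prod_j(1-t\lambda_j)$$

with real $\lambda_j$. For fixed $\Theta$, Newton's identity shows that $\sum_j\lambda_j^2$ is a quadratic form in $\Xi$. It is positive semidefinite, so the directions $\Xi$ along which $p\equiv1$ form a linear subspace. The same holds with $\Theta$ and $\Xi$ exchanged. Rank-one matrices span, so $p=1$ on all rank-one pairs would imply $p\equiv1$. Thus $t\mapsto p(\Theta,t\Xi)$ is nonconstant for some rank-one pair, and it has a real root. This proves the claim.

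At this zero, $\langle\Xi,V_{21}\Theta V_{12}\rangle$ is a product of two independent linear forms. Hence $L$ has exactly one positive eigenvalue, which equals $1$. Nearby, $\{p=0\}=\{P=0\}$ is a smooth real hypersurface on which $H\succeq0$. Points with invertible $\Theta$ are dense in it, as one sees by perturbing $\Theta$ and rescaling $\Xi$.

By (4), for each $w\in T$ the polynomial $c(\mathrm{adj}(H)w)$ in $(\Theta,\Xi)$ vanishes on this piece of hypersurface. It is therefore divisible by $p$. Since $p$ was an arbitrary factor, it vanishes wherever $P$ does. When $\ker H$ is a line, it is the range of $\mathrm{adj}(H)$. So there is no fold. □

**Lemma 4.3:** *(Passing to Smaller Matrices):* Suppose that $(Q,k)$ has no fold.

1. If $U\subset\mathbb R^N$ and $U'\subset\mathbb R^n$ have dimension $j<k$, the quotient $Q'$ of $Q$ on $(\mathbb R^N/U)\otimes(\mathbb R^n/U')$ has no fold at rank $k-j$.
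2. If $E\subset\mathbb R^N$ and $F\subset\mathbb R^n$ have codimension $\ell<r$, the restriction $Q'$ of $Q$ to $E\otimes F$ has no fold at rank $k$.

*Proof.* In each case we lift a fold $(\Theta',\Xi')$ of $Q'$, with forms $H',c'$, to a fold of $Q$.

For the first statement, let the first $j$ basis vectors span $U$ and $U'$. Take $\Theta=\mathrm{blkdiag}(0,\Theta')$ and $\Xi=\Xi'$. The matrix products in (3) depend only on $V$ modulo $T_0=U\otimes\mathbb R^n+\mathbb R^N\otimes U'$. Splitting $T$ into $T_0$ and its $Q$-orthogonal complement gives $H=Q|_{T_0}\oplus H'$, and $c=c'$ on that complement. This is a fold.

For the second statement, take $\Theta=\Theta'$ invertible, put the extra $\ell$ rows and columns last, and set $\Xi=\mathrm{blkdiag}(\Xi',\tau I_\ell)$. Write the extra parts of $V_{21}$ and $V_{12}$ as $\tau^{-1/2}B_1$ and $\tau^{-1/2}B_2$. As $\tau\to\infty$,

$$H\to H'-2\,\mathrm{Tr}(B_1\Theta B_2),\qquad c\to c'+2\,\mathrm{Tr}(B_1\Theta V_{11}\Theta B_2).$$

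The form $\mathrm{Tr}(B_1\Theta B_2)$ is nondegenerate. The limiting kernel is thus $\ker H'$, on which the limiting cubic is $c'$. By stability, a slight rescaling of $\Xi'$ gives a fold for large $\tau$. □

### B. Two Basic Cases

**Lemma 4.4:** *(Tests for Separability):*

1. A positive definite form is separable, respectively weakly separable, if its restriction to $E\otimes F$ is so for all planes $E,F$.
2. If one of the two factor spaces has dimension two, the dual of a weakly separable form is weakly separable.

*Proof.* Weak separability is equivalent to the identity

$$Q(uv^T)Q(u'v'^T)=Q(uv'^T)Q(u'v^T).$$

Polarizing $Q(uv^T)=a(u)b(v)$ gives

$$Q(uv^T,u'v'^T)+Q(uv'^T,u'v^T)=2a(u,u')b(v,v').$$

Separability says in addition that the two terms on the left are equal. Each condition involves only two vectors from each space, which proves the first statement.

For the second, in bases orthonormal for $a$ and $b$ the form has matrix $\left[\begin{smallmatrix}I&A\\-A&I\end{smallmatrix}\right]$ with $A$ skew-symmetric. Its inverse is

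$$\begin{bmatrix}D&-AD\\AD&D\end{bmatrix},\qquad D=(I+A^2)^{-1}. \tag{5}$$

Since $AD$ is skew-symmetric, this form is weakly separable. □

**Lemma 4.5:** *(Rank One):* If $(Q,1)$ has no fold, then $Q$ is weakly separable.

*Proof.* Take nonzero $u,v$ as first basis vectors. Complete the bases within

$$\mathcal X=\{x:Q(uv^T,xv^T)=0\},\qquad \mathcal Y=\{y:Q(uv^T,uy^T)=0\}.$$

For $\Theta=1$ and $V=\xi uv^T+xv^T+uy^T$, with $x\in\mathcal X$ and $y\in\mathcal Y$,

$$H(V)=\xi^2Q(uv^T)+Q(xv^T)+Q(uy^T)+\beta(x,y).$$

The bilinear form $\beta$ can be prescribed freely through $\Xi$. Given $x_0\in\mathcal X$ and $y_0\in\mathcal Y$ with $Q(x_0v^T)=Q(uy_0^T)=1$, choose

$$\beta(x,y)=-2Q(xv^T,x_0v^T)\,Q(uy^T,uy_0^T).$$

Then $\ker H$ is spanned by $x_0v^T+uy_0^T$. As there is no fold, $Q(x_0v^T+uy_0^T,x_0y_0^T)=0$. Adding the same identity for $-y_0$ and rescaling gives

$$Q(uy^T,xy^T)=0\qquad(x\in\mathcal X,\ y\in\mathcal Y). \tag{6}$$

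Now fix $u$ and any $x\in\mathbb R^N$, and consider the Rayleigh quotient

$$\rho(v)=\frac{Q(uv^T,xv^T)}{Q(uv^T)}.$$

Since $x-\rho(v)u\in\mathcal X$, equation (6) says that $\rho(y)=\rho(v)$ whenever $y$ and $v$ are orthogonal for the form in the denominator. Applied to extreme eigenvectors, this shows that $\rho$ is constant. Thus the derivative of $\log Q(uv^T)$ in $u$ does not depend on $v$. Since $\mathbb R^N\setminus\{0\}$ is connected, $Q(uv^T)/Q(uv'^T)$ does not depend on $u$. □

**Lemma 4.6:** *(Rank Two with Four Columns):* If $n=4$, $N\ge4$, and $(Q,2)$ has no fold, then $Q$ is separable.

*Proof.* Fix $v_0\ne0$, and let $Q'$ be the quotient of $Q$ by $\mathbb R^N\otimes v_0$, a form on $\mathbb R^N\otimes\mathbb R^3$. For $u\ne0$, let $Q'_u$ be its further quotient by $u\otimes\mathbb R^3$. By Lemmas 4.3 and 4.5,

$$Q'_u(w\otimes v)=a_u(w)b_u(v).$$

*Step 1: up to scale, $b_u$ does not depend on $u$.* Let the first coordinate of $u$ be $1$. Given $v\neq0$, choose $f_2,f_3$ with $\det[v,f_2,f_3]=1$. Consider the Gram determinant, for $Q'$, of

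$$u\otimes v,\quad u\otimes f_2,\quad u\otimes f_3,\quad e_2\otimes v,\ \dots,\ e_N\otimes v.$$

Eliminating $u\otimes\mathbb R^3$ first shows that it equals $\gamma(u)b_u(v)^{N-1}$, with $\gamma$ independent of $v$. Eliminating $\mathbb R^N\otimes v$ first gives a factor independent of $u$ times a $2\times2$ determinant with entries quadratic in $u$. So the Gram determinant is a positive polynomial $p_v(u)$ of degree at most four.

The ratio $b_u(v)/b_u(v')=Q'_u(e_2\otimes v)/Q'_u(e_2\otimes v')$ is rational in $u$. Write it as $f/g$ in lowest terms. Then $f^{N-1}$ divides $p_v$. Since $N\ge4$, the polynomial $f$ has degree at most one. It has no real zero, so it is constant. The same applies to $g$. By continuity and a choice of basis, we may take $b_u(v)=\|v\|_2^2$ for all $u\neq0$.

*Step 2: $Q'$ is separable.* Let $G(u,u')$ be the $3\times3$ matrix of $(v,v')\mapsto Q'(u\otimes v,u'\otimes v')$. Restrict $Q'$ to $\Pi\otimes\mathbb R^3$, where $\Pi$ is a plane. By Step 1, its quotient by $u\otimes\mathbb R^3$ is a multiple of the identity for every nonzero $u\in\Pi$. The dual of the restriction is therefore weakly separable, with second factor $\|\cdot\|_2^2$. Hence, in a suitable basis of $\Pi$, the restriction has the form (5), with matrices $A_\Pi$ and $D_\Pi$.

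A skew-symmetric $3\times3$ matrix is singular, so the smallest eigenvalue of $D_\Pi$ is $1$. Also, $G(u,u)$ is proportional to $D_\Pi$ for every nonzero $u\in\Pi$. Any two vectors lie in a common plane, so $D_\Pi=D$ does not depend on $\Pi$.

Suppose that $D\ne I$. Then all the matrices $A_\Pi D$ are nonzero and skew-symmetric, with the same kernel $\ker(D-I)$. They therefore lie on one line. For independent $u,u'$ spanning $\Pi$, the skew-symmetric part of $G(u,u')$ is a nonzero multiple of $A_\Pi D$. For fixed $u$, this part is thus a linear function of $u'$ with one-dimensional range and one-dimensional kernel. This contradicts $N\ge4$. Hence $D=I$, every $A_\Pi$ vanishes, and $Q'$ is separable by Lemma 4.4.

Duals of separable forms are separable. So $Q^*$ is separable on $\mathbb R^N\otimes v_0^\perp$ for every $v_0$, and Lemma 4.4 completes the proof. □

### C. Proof of the Classification

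*Proof of Theorem 4.1.* We first show that condition 3 implies the other two.

In case (a), a change of variables gives the Frobenius norm. At a rank-$k$ critical point, the SVDs of $X$ and $Z-X$ together form an SVD of $Z$. This gives $\binom nk$ critical points for generic $Z$. By (3), $H\succeq0$ forces $\sigma_1(Z-X)\le\sigma_k(X)$. Every local minimizer is therefore a truncated SVD, which is optimal [3].

In case (b), let $Q_0$, with operator $W_0$, be the separable form that agrees with $Q$ on rank-one matrices. On the feasible set, $Q(Z-X)$ and $Q_0(W_0^{-1}WZ-X)$ differ by a constant. Case (a) applies.

In case (c), write $Q^*(uv^T)=(u^TAu)(v^TBv)$. Then

$$J(\operatorname{span}x)=\frac{x^TZ^TA^{-1}Zx}{x^TBx}.$$

This Rayleigh quotient is minimized by an SVD of $A^{-1/2}ZB^{-1/2}$. It has no spurious minima and generically has $n$ critical points, so Lemma 2.1 gives condition 2. The minimizer of $Q(Z-X)$ subject to $Xx=0$ is unique and continuous in $x$. Hence any kernel vector of a local minimizer of (1) locally minimizes $J$. This gives condition 1.

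Next we show that the absence of folds implies condition 3.

- If $k=1$, this is Lemma 4.5.
- If $r=1$, take quotients with $j=k-1$. They have two columns and are weakly separable by Lemmas 4.3 and 4.5. By Lemma 4.4, so are their duals. These duals are the restrictions of $Q^*$ to all $E\otimes F$ with $\dim E=N-k+1\ge2$ and $\dim F=2$. Thus $Q^*$ is weakly separable.
- If $k,r\ge2$, take a quotient with $j=k-2$. Its restrictions with $\ell=r-2$ have size $(N-n+4)\times4$, and are separable by Lemmas 4.3 and 4.6. By Lemma 4.4 the quotient is separable, and so is its dual. Applying Lemma 4.4 to $Q^*$ shows that $Q$ is separable.

If condition 3 fails, there is therefore a fold. Lemma 4.2 gives a nondegenerate spurious minimizer, which persists on an open set of data.

For almost every $Z$ in this set, the cost is a Morse function on the rank-$k$ matrices [18, Thm. 6.6]. It is strictly convex on the matrices with a given kernel. By Lemma 2.1, $J$ is then a Morse function on the real Grassmannian, with at least two local minima. The Grassmannian is connected and its Betti numbers modulo two sum to $\binom nk$. The Morse inequalities give at least $\binom nk+2$ critical points, and these persist for nearby data. So conditions 1 and 2 both fail. □

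**Corollary 4.7:** *(Row-Wise and Entry-Wise Weights):* For every rank $1\le k<n\le N$, EWTLS has no spurious minima for any data if and only if all $C_i$ are proportional. For $Q(X)=\sum w_{ij}X_{ij}^2$ with $w_{ij}>0$, this holds if and only if $(w_{ij})$ has rank one.

*Proof.* We have $Q(e_iv^T)=v^TC_i^{-1}v$ and $Q^*(e_iv^T)=v^TC_iv$. Weak separability of either form forces proportionality, which in turn gives separability. The second statement is the case of diagonal $C_i$. □

## V. LIMITS OF EXACT METHODS FOR EWTLS

### A. Closed Forms

**Theorem 5.1:** *(Order of a Closed Form):* Consider EWTLS with $2\le k\le n-2$. Suppose that one of the following holds.

1. Some $n$ of the covariances are proportional to each other, and another one is not proportional to them.
2. The covariances are the first $N$ terms of a sequence whose eigenvalues lie in a compact subset of $(0,\infty)$ and whose terms are not all proportional, and $N$ is sufficiently large, depending on the sequence.

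Then every closed form has order at least $\binom nk$. □

The eigenvalue bounds in the second case are those of [1, Assumption 4.3]. The proof follows critical subspaces around loops of complex data. In TLS, such loops only permute the $n$ singular vectors. We show that one additional row makes it possible to exchange two critical subspaces while fixing the other $\binom nk-2$.

For $C\succ0$ and $R\subset\{3,\dots,n\}$ with $|R|=r-1$, let $C_R$ be the $2\times2$ Schur complement obtained by eliminating $R$ from the principal submatrix indexed by $\{1,2\}\cup R$. Let $\chi_R$ be its condition number.

**Lemma 5.2:** *(Choice of Basis):* If $C$ is not scalar and $2\le r\le n-2$, there is an orthonormal basis in which the numbers $\chi_R$ are distinct and greater than one.

*Proof.* The quantity $\chi_R+\chi_R^{-1}+2=(\mathrm{Tr}\,C_R)^2/\det C_R$ is analytic in the basis and unaffected by sign changes of the basis vectors. Since $SO(n)$ is connected, it suffices to find, for each pair $R\ne R'$, a basis with $\chi_R\ne\chi_{R'}$ and $\chi_{R'}\ne1$.

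Pick $j\in R\setminus R'$. Obtain $e_1,e_j$ by rotating two eigenvectors of $C$, with eigenvalues $\lambda_1\ne\lambda_2$, through an angle $\theta\in(0,\pi/2)$. Let the other basis vectors be eigenvectors, with eigenvalue $\lambda$ for $e_2$. Then

$$C_{R'}=\mathrm{diag}(C_{11},\lambda),\qquad C_R=\mathrm{diag}(\lambda_1\lambda_2/C_{jj},\lambda).$$

The first entries differ, so equal condition numbers require $\lambda_1\lambda_2C_{11}/C_{jj}=\lambda^2$. This equation and $C_{11}=\lambda$ each hold for at most one $\theta$. □

**Lemma 5.3:** *(Permuting the Critical Subspaces):* Take $n$ rows with covariance $I$ and one row with covariance $C$, in the basis of Lemma 5.2. There is a real data matrix for which the $\binom nr$ coordinate subspaces are nondegenerate critical points of $J$. Every permutation of them is realized by continuing them, as nondegenerate critical points, around a loop of complex data.

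*Proof.* Let the first $n$ rows have Gram matrix $G$, and let the last row be $\sqrt\epsilon\,e_1^T$ with $\epsilon\ge0$. With $P_{\mathcal S}=S(S^TS)^{-1}S^T$,

$$J=\mathrm{Tr}(GP_{\mathcal S})+\epsilon g,\qquad g=e_1^TS(S^TCS)^{-1}S^Te_1.$$

Adding $\mu I$ to $G$ changes $J$ by a constant. Hence any loop of complex symmetric matrices $G$ is realized by the loop of data $(G+\mu I)^{1/2}$ for large $\mu$.

Let $G_0=\mathrm{diag}(d_1,\dots,d_n)$ be real, with $d_1=d_2=0$ and the other entries distinct and nonzero. The base point is $G=G_0+t\,\mathrm{diag}(1,-1,0,\dots,0)$, $\epsilon=0$, where $t>0$ will be small. At the coordinate subspace with index set $\mathcal I$, the Hessian for a diagonal $G$ has eigenvalues $2(G_{jj}-G_{ii})$, for $i\in\mathcal I$ and $j\notin\mathcal I$. So the coordinate subspaces are nondegenerate at the base point.

*Step 1: permuting the coordinates.* Keep $\epsilon=0$ and conjugate $G$ along a path in $SO(n)$ that ends at a signed permutation matrix. Return to the base point through complex diagonal matrices with distinct entries. These loops realize the action of the symmetric group on the index sets $\mathcal I$.

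*Step 2: reduction to curves.* Take $G=G_0+t\,\mathrm{blkdiag}(B,0)$ and $\epsilon=t\eta$, with $B$ a complex symmetric $2\times2$ matrix. At $t=0$, the coordinate subspaces containing both or neither of $e_1,e_2$ are nondegenerate. The others lie on the critical curves

$$\Gamma_R=\big\{\operatorname{span}(x,\,e_j:j\in R)\ :\ x\in\operatorname{span}_{\mathbb C}(e_1,e_2),\ x^Tx\ne0\big\}.$$

The Hessian is nondegenerate transversally to $\Gamma_R$. This follows from the formula above and invariance under complex rotations of the first two coordinates.

The coefficient of $t$ in $J$, restricted to $\Gamma_R$, is

$$\varphi_R=\frac{x^TBx}{x^Tx}+\eta g_R,\qquad g_R=\frac{x_1^2}{x^TC_Rx}.$$

Solve the transversal critical equations and divide the remaining one by $t$. The implicit function theorem then shows that each nondegenerate critical point of $\varphi_R$ continues uniquely to one of $J$ for small $t>0$, uniformly along compact paths. It therefore suffices to construct loops for the functions $\varphi_R$.

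*Step 3: a single transposition.* Write $x=(\cos\theta,\sin\theta)$ and $\zeta=e^{2\mathrm i\theta}$. Up to a constant,

$$\varphi_R=\alpha\zeta+\beta\zeta^{-1}+\eta g_R(\zeta),$$

where $B$ can be chosen to give any $(\alpha,\beta)\in\mathbb C^2$. The critical points correspond to intersections of the line $\alpha-\beta u+\eta v=0$ with the plane curve

$$\mathcal C_R:\quad\zeta\mapsto(u,v)=\big(\zeta^{-2},g_R'(\zeta)\big).$$

Solving $x^TC_Rx=0$ shows that $g_R$ has exactly two poles. They have the same argument and moduli $\rho_R^{\pm1}$, where $\rho_R=(\sqrt{\chi_R}+1)/(\sqrt{\chi_R}-1)$. In particular, $g_R'$ is not even, so the parametrization is birational. The curve $\mathcal C_R$ has vertical asymptotes exactly at two points with $|u|=\rho_R^{\pm2}$. Hence these irreducible curves are not lines, and by Lemma 5.2 they are distinct.

Fix $R_0$. By biduality of complex plane curves, a general tangent to $\mathcal C_{R_0}$ is simply tangent at one point, is transversal to all the curves elsewhere, and avoids any prescribed finite set. A small loop of lines around this tangent exchanges two intersections with $\mathcal C_{R_0}$ and fixes all other intersections with all the curves. Moreover, loops of lines induce the full symmetric group on a general line section of an irreducible plane curve [19, Ch. III, §1]. By conjugation, we can therefore exchange any two intersections with $\mathcal C_{R_0}$ while fixing all others.

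Start at $B=\mathrm{diag}(1,-1)$ and $\eta=0$, where the critical points on each $\Gamma_R$ are $\zeta=\pm1$. Move to a small $\eta>0$ and a nearby general $B$. Exchange the two continued points on $\Gamma_{R_0}$, and return. For small $t$, this transposes the subspaces indexed by $R_0\cup\{1\}$ and $R_0\cup\{2\}$ and fixes every other coordinate subspace.

Conjugating by Step 1 gives the transposition of any two index sets that differ in one element. These pairs form a connected graph, so the transpositions generate all permutations. □

*Proof of Theorem 5.1.* Put $M=\binom nk=\binom nr\ge6$. In the first case, rescaling rows and changing coordinates puts $n+1$ of the rows in the setting of Lemma 5.3.

In the second case, let $C_\infty$ be the limit of a subsequence. Some $C_j$ is not proportional to it. Apply Lemma 5.3 in coordinates where $C_\infty=I$ and $C_j=C$. The lemma uses finitely many compact paths of nondegenerate critical points. Its conclusion therefore persists, for $M$ nearby real subspaces, when the $n$ identity covariances are perturbed slightly. For large $N$, the data contain row $j$ and $n$ further rows with such covariances.

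Set all remaining rows to zero. Along each continued branch, the determinants $\det(S^TC_iS)$ for these rows are not identically zero, because the initial subspace is real. A small perturbation of the loops avoids their zeros. The continued points are then nondegenerate critical points of the full function (2). A further small perturbation, now of all rows, moves the loops into the Zariski open set where $\pi$ is a finite covering and Lemma 2.1 applies.

The monodromy group of $\pi$ thus has a subgroup that maps onto the symmetric group on $M$ letters. Since $\mathcal N$ is irreducible, this monodromy group is the Galois group of the normal closure of $\mathbb C(\mathcal N)/\mathbb C(Z)$ [20].

Suppose that there is a closed form of order $s$. On a smaller open set, the minimizer is a branch of $\pi^{-1}$, so $F_q$ contains a copy of $\mathbb C(\mathcal N)$. The simple alternating group $A_M$ is then a subquotient of the Galois group of the normal closure of $F_q$. That closure is built by successively adjoining radicals and splitting fields of polynomials of degree at most $s$. Its Galois group therefore has a subnormal series whose factors are cyclic or permutation groups on at most $s$ letters. A simple subquotient of a finite group is a subquotient of one of the factors of any such series. Hence $M!/2\le s!$, and $s\ge M$. □

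**Remark 5.4:** *(Scope):* Under the hypotheses of Theorem 5.1, the pooled TLS solution cannot equal the EWTLS minimizer on any open set of data. The theorem concerns exact formulas. It does not exclude fast iterative methods or accurate closed-form approximations. □

### B. Streaming Data

Fix covariances $C_1,\dots,C_{N+k}$. Call a map $\sigma:\mathbb R^{N\times n}\to\mathbb R^m$ a *summary* if, whenever $\sigma(Z)=\sigma(Z')$, appending the same $k$ rows to $Z$ and $Z'$ always gives two problems with a common optimal subspace. The state of any deterministic one-pass algorithm that returns an exact optimal subspace is a summary.

**Theorem 5.5:** *(Memory of Exact Summaries):* Suppose that $C_1,\dots,C_N$ form $p$ proportionality classes. Every continuous summary has $m\ge pn$, and there is one with $m=pn(n+1)/2$.

*Proof.* For a class with $C_i=\gamma_iC$, the matrix $\sum_iz_iz_i^T/\gamma_i$ determines its contribution to (2). This gives the upper bound.

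For the lower bound, keep one nonzero row in each class and set the others to zero. Suppose that $\sigma(Z)=\sigma(Z')$. Given $\mathcal S_0$, append $k$ rows spanning $\mathcal S_0^\perp$, multiplied by $\tau$. The common optimal subspaces converge to $\mathcal S_0$ as $\tau\to\infty$, and the gradients of $J_Z$ and $J_{Z'}$ agree at each of them. Hence the gradients agree at every $\mathcal S_0$, and $J_Z-J_{Z'}$ is constant.

Restrict to a pencil $\mathcal R\subset\mathcal S\subset\mathcal R'$, where $\dim\mathcal R=r-1$ and $\dim\mathcal R'=r+1$. Each term of (2) becomes a ratio of binary quadratic forms. Its denominator is the form induced by $C_i$ on $\mathcal R'/\mathcal R$. For two nonproportional covariances, simultaneous diagonalization gives a pencil with nonproportional denominators. Thus, for a generic pencil, the denominators are pairwise nonproportional. Being positive definite, they then have no common complex zeros.

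The difference between the $i$th terms for $Z$ and $Z'$ therefore has no poles, and is constant on the pencil. By continuity it is constant on every pencil, and hence on the Grassmannian. Both terms have minimum zero, so they are equal. Comparing their zero sets and values gives $z_i'=\pm z_i$.

Consequently, $\sigma$ is injective on an open subset of $\mathbb R^{pn}$. Invariance of domain gives $m\ge pn$. □

## VI. EXAMPLES

*Example 6.1 (Correlations That Do No Harm):* For $0<|\tau|<2$, let

$$Q^*(Y)=\|Y\|_F^2+\tau(Y_{11}Y_{22}-Y_{12}Y_{21}).$$

This noise covariance correlates the first two rows. It is weakly separable but not separable. For $k=n-1$, ordinary TLS gives exactly the optimal relation. For $2\le k\le n-2$, Theorem 4.1 gives spurious minima, however small $\tau$ is.

*Example 6.2 (One Changed Weight):* Let $N>n$ and $2\le k\le n-2$. Give every entry weight one, except for a single entry with any other positive weight. By Corollary 4.7, spurious minima occur. By Theorem 5.1, every closed form has order at least $\binom nk$.

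*Example 6.3 (Polynomial Dictionary):* Consider noise-resilient EDMD with bounded states and Gaussian measurement noise of covariance $\nu I$. Let the dictionary consist of polynomials that are linearly independent modulo constants and include $x_1$ and $x_1^2$. The lifted covariances are positive definite and continuous in the state, so they satisfy the eigenvalue bounds of Theorem 5.1.

The noisy value of $x_1$ has variance $\nu$, and its covariance with the noisy value of $x_1^2$ is $2\nu x_1$. Snapshots with distinct first coordinates therefore have nonproportional covariances. For such snapshots, with $N_d=10$ and $N$ large, a closed form needs order at least $184{,}756$, against $20$ for the pooled problem. An exact continuous summary needs as many numbers as the whole data matrix.

These conclusions concern methods that accept arbitrary data matrices with the given covariances. They do not exclude methods that exploit algebraic relations among the functions of one particular dictionary.

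## VII. CONCLUSIONS

We have classified the positive definite weights for which low-rank approximation never has a spurious minimum, and each of them is solved by one SVD. For EWTLS, the dividing line is proportionality of the covariances. Under the hypotheses of Theorem 5.1, the same line separates closed forms of order $n$ from those of order at least $\binom nk$. The number of proportionality classes also governs the memory of exact continuous summaries. It remains open whether the bound on closed forms extends to every weight outside the classification, and to data generated by a fixed dictionary.
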